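# Near-Optimal Adaptive Learning of Causal Graphs with Small Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover a causal DAG on $n$ variables from its essential graph, using adaptive interventions on at most $k$ variables each. Let $\mathrm{OPT}$ be the number of interventions that the best deterministic algorithm needs in the worst case over the DAGs with the given essential graph. Shanmugam, Kocaoglu, Dimakis and Vishwanath approximated $\mathrm{OPT}$ within the independence number of the skeleton. The best published ratio we know is $O(\log n\log k)$, or $O(\log n)$ for $k=1$.

We give a deterministic polynomial-time algorithm that, for every essential graph and every $k$, uses
$$O\big(\mathrm{OPT}+\min\{\mathrm{OPT},\log n\}\cdot\log\log n\big)$$
interventions. It is always an $O(\log\log n)$-approximation, and it is a constant-factor approximation whenever $\mathrm{OPT}\ge\log n\log\log n$.

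## 1 Introduction

Observational data determine a causal DAG only up to Markov equivalence. The edges left undirected form a chordal graph, and their directions have to be found by experiments. An intervention on a set of variables reveals the directions of the edges between that set and its complement, and the Meek rules then propagate this information. Experiments are costly and can control only a limited number $k$ of variables, so one wants few of them, each chosen in light of the earlier outcomes.

Without a size limit, Hauser and Bühlmann [5] showed that the answer is logarithmic in the clique number. Shanmugam et al. [1] studied the bounded case. They proved that on complete graphs a deterministic adaptive algorithm does no better than a separating system. For chordal graphs they gave an $\alpha$-approximation, where $\alpha$ is the independence number, and asked for a tighter guarantee.

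Later work treated trees [8] and gave lower bounds that hold for every DAG in the class [6, 7]. Choo, Shiragur and Bhattacharyya [2] gave an algorithm within a factor $O(\log n\log k)$, or $O(\log n)$ for $k=1$, of the number of interventions needed to *verify* the true DAG. Choo and Shiragur [3] extended it to limited adaptivity. Verification costs at most $\mathrm{OPT}$, so these factors are also approximation ratios. That benchmark cannot give a ratio $o(\log n)$: on a path with $k=1$, verification takes one intervention and search takes $\Theta(\log n)$. We compare with the optimal search strategy directly. Our guarantee concerns the worst case for the given essential graph, whereas that of [2] holds DAG by DAG.

**Our Contributions:**

1. We prove the bound stated in the abstract for all chordal skeletons and all $k$ (Theorem 3).
2. We show that it suffices to solve a simpler problem, in which each round is a batch of single-variable interventions. Separating systems are needed only at the end (Theorem 2).
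3. We show that two cheap rounds reduce any chordal graph to a restricted class, which we call tapered graphs (Lemma 5).
4. On tapered graphs we remove all cliques of size at least $\log n$, and then finish by dynamic programming (Lemmas 6–10).

Balanced clique separators were used for this problem in [2]. Restricting a search to states with few boundary vertices is an idea from search trees on trees [12, 13].

## 2 Background and Terminology

### 2.1 Essential graphs and clique trees

We assume causal sufficiency, faithfulness and exact outcomes, as in [1]. Let $G$ be the chordal graph formed by the undirected edges of the essential graph. It may be disconnected, and we assume it has an edge. An *orientation* always means an acyclic orientation without immoralities. Equivalently, it is induced by a vertex order in which the earlier neighbours of each vertex form a clique. Any clique, in any order, can begin such an order.

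We use standard facts about a connected chordal graph $H$ [9]. It has at most $|V(H)|$ maximal cliques. They are the *nodes* of a clique tree, in which the nodes containing a given vertex form a subtree. The *label* of a tree edge is the intersection of its ends, and it separates the two sides. The nodes meeting a connected vertex set form a subtree, all of whose labels meet that set.

Write $\omega$ for the clique number, and $\mu$ for the number of vertices minus the number of maximal cliques. For a vertex set these refer to the induced subgraph. For any rooting of the clique tree, with the root's parent taken to be empty,
$$\mu(H)=\sum_{\text{nodes }B}\big(|B\setminus \mathrm{parent}(B)|-1\big)\ \ge\ \omega(H)-1.\tag{1}$$

For $U\subseteq V(H)$ and $m>1$, there are fewer than $m$ maximal cliques whose deletion leaves at most $|U|/m$ elements of $U$ in each component. To find them, assign each element to a node containing it, and repeatedly cut off a lowest subtree holding more than $|U|/m$ elements.

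The *branches* of a clique $K$ are the components of $H-K$. We call $K$ *balanced* for $U$ if each branch has at most $|U|/2$ elements of $U$.

A set $W$ is *convex* if it contains every induced path with both ends in $W$. Then the neighbourhood $N(Z)$ of each component $Z$ of $H-W$ is a clique. The union of the nodes of a subtree is convex.

Logarithms are binary and $L=\lceil\log n\rceil$. We assume that $n$ exceeds a large constant.

### 2.2 Interventions and blocks

We use two results of [4, Theorems 10 and 18].

- Two orientations are indistinguishable exactly when they agree on every edge cut by an intervention.
- The interventional essential graph is a chain graph. It has no induced $a\to b-c$, and no intervention cuts one of its undirected edges.

This graph is computable in polynomial time. We call its chain components with at least two vertices *pieces*.

**Definition 1.** A *block* of an orientation is a connected set $A$ whose vertices all have the same parents outside $A$. This set of parents is denoted $P(A)$.

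The blocks contained in a block $A$ are exactly the blocks of the induced orientation of $A$. When we work inside an induced subgraph, parent sets are taken in that subgraph.

**Lemma 1.** Let $A$ be a block.

(a) Replacing the directions inside $A$ by any orientation of $G[A]$ gives an orientation of $G$. Chain components are blocks, and every block that no intervention splits lies in a chain component.

(b) $P(A)$ is a clique completely joined to $A$, and $A\cup P(A)$ is convex.

(c) Disjoint blocks $A_i$ satisfy $\sum_i\mu(A_i)\le\mu(G)$.

Given a clique $K$, put $\mathrm{att}(u)=\{u\}$ for $u\in K$, and $\mathrm{att}(u)=N(E)$ for $u$ in a branch $E$.

**Lemma 2.** Let $K$ be a clique.

(a) If $W$ is convex, every branch $E$ meeting $W$ has $N(E)\subseteq W$, with at most one exception. The exceptional branch has $N(E)\supseteq K\cap W$.

(b) Suppose $K$ is balanced for $U$, and a block $A$ contains more than $3|U|/4$ elements of $U$. Then more than $|U|/4$ elements $u\in U$ satisfy $\mathrm{att}(u)\subseteq A\cup P(A)$ and $\mathrm{att}(u)\cap A\neq\emptyset$.

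### 2.3 Problem Definition

Let $\mathrm{OPT}=\mathrm{OPT}_k(G)$ be the least $t$ such that some deterministic adaptive algorithm, with unlimited computation, identifies every orientation of $G$ using at most $t$ interventions of size at most $k$.

**Problem 1.** Given $G$ and $k$, identify the orientation in polynomial time with a number of interventions close to $\mathrm{OPT}$.

By Lemma 1(a), an adversary can take disjoint blocks of one orientation, fix all other edges, and orient each block freely. Hence the disjoint union of these blocks has optimum at most $\mathrm{OPT}$.

Proofs not given in the text appear in the Appendix.

## 3 Complete Graphs and Batches

### 3.1 Disjoint complete graphs

The following statement comes from running the adversary of [1, Theorem 2] in every clique and using low-weight codes in the manner of Katona [10].

**Theorem 1.** If $G$ is a disjoint union of complete graphs, then $\mathrm{OPT}\ge\log\omega(G)$. Moreover, one can compute in polynomial time a non-adaptive family of at most $2\,\mathrm{OPT}$ interventions that orients $G$.

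Any clique is a block of some orientation, so $\mathrm{OPT}\ge\log\omega(G)$ for every chordal $G$.

### 3.2 From batches to interventions of size $k$

To *query* a vertex is to intervene on it alone. A *batch scheme* proceeds in adaptive rounds. In each round it queries any number of vertices of the current pieces, and it stops when no piece remains.

**Theorem 2.** Suppose a polynomial-time batch scheme uses at most $R$ rounds and $Q$ queries, and its choices depend only on the pieces seen so far and their parent sets. Then $G$ can be oriented in polynomial time with $O(R+Q/k+\mathrm{OPT})$ interventions of size at most $k$.

## 4 General Chordal Graphs

### 4.1 Bounds for chordal skeletons

**Theorem 3.** There is a deterministic adaptive algorithm, running in time polynomial in $n$, that identifies every orientation of $G$ with
$$O\big(\mathrm{OPT}+\min\{\mathrm{OPT},\log n\}\log\log n\big)$$
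interventions of size at most $k$. The implied constant is absolute.

Until Section 4.6 we assume that an integer $T\ge\mathrm{OPT}$ is given, and we put $\tau=\min\{T,L\}$. Let $w_T(A)$ be the least worst-case number of queries of a $T$-round batch scheme for $G[A]$, with no restriction on computation.

**Lemma 3.** We have $\mu(G)\le2kT$. Disjoint blocks $A_i$ of an orientation satisfy $\sum_i w_T(A_i)\le kT$.

We charge all queries to these two quantities. The procedures in Lemmas 5–10 are deterministic, take polynomial time, and use only pieces and their parent sets.

### 4.2 Tapered graphs

A set $S$ *separates* cliques $C_1,C_2$ if $C_1\setminus S$ and $C_2\setminus S$ are nonempty and lie in different components after $S$ is deleted.

**Definition 2.** A connected chordal graph is *tapered* if no set $S$ separates two cliques that each have at least $|S|+2$ vertices.

**Lemma 4.** Let $H$ be tapered and let $A$ be a block of $H$.

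(a) $H[A]$ is tapered.

(b) $\mu(H)=\omega(H)-1$, and $\mu(A)\le\mu(H)-|P(A)|$.

(c) For every $\ell$, the nodes of size at least $\ell$ form a subtree of any clique tree of $H$.

(d) If $C$ is a maximal clique of $H[A]$ and $B\supseteq C\cup P(A)$ is a clique, then $|B\setminus C|\le\mu(H)-\mu(A)+1$.

**Lemma 5.** Two rounds with at most $3\mu(G)$ queries make all pieces tapered.

### 4.3 Plans

Let $\mathrm{core}_\ell(A)$ be the union of the cliques of size at least $\ell$ in $A$. A plan says which sets to eliminate, without regard to the cost of eliminating them.

**Definition 3.** A *plan* of length $t$ and width $u$ for $H$ is a rule with the following property, for every $\ell\ge1$. Given nested blocks $V(H)=A_0\supseteq\dots\supseteq A_{i-1}$ of an orientation, with their parent sets, it names a set $U_i$ of at most $u$ vertices. If $\mathrm{core}_\ell(A_i)\cap U_i=\emptyset$ for $i=1,\dots,t$, then $\mathrm{core}_\ell(A_t)=\emptyset$.

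**Lemma 6.** For a tapered $H$ with an edge, one can compute an integer $1\le\beta(H)\le w_T(H)$ and a plan of length $2T+3$ and width $O(\beta(H)\,\omega(H)\,L)$.

We use this plan when $T<L$. When $T\ge L$ we set $\beta(H)=1$ and use the trivial plan $U_1=V(H)$.

### 4.4 Removing large cliques

**Lemma 7.** Starting from tapered pieces, $O(\tau\log L)$ rounds and $O(kT)$ queries suffice to make $\mu(A),\beta(A)\le L^{10}$ for every piece $A$.

Lemma 7 uses hitting sets of size at least logarithmic in $n$, which smaller pieces cannot afford in every round. The next lemma uses smaller samples. When they fail to shrink the target set, they make progress of another kind. Let $N_j(A)$ be the number of maximal cliques of $A$ with at least $2^j$ vertices. It does not increase on passing to induced subgraphs.

**Lemma 8.** Let $H$ be tapered, let $\ell\ge8$ and $s\ge1$ be integers, and let $\emptyset\ne U\subseteq\mathrm{core}_\ell(H)$. Let $J$ be the number of integers $j$ with $\ell/4<2^j\le\omega(H)$. There are two rounds, each querying a clique of size $O(s+\log J)$ in one piece, after which every piece $A$ with $\omega(A)\ge\ell$ satisfies one of:

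(i) $|U\cap A|\le 3|U|/4$;

(ii) $\mu(A)\le\mu(H)-s$;

(iii) $N_j(A)\le2^{-s}N_j(H)$ for one of these $j$.

**Lemma 9.** After Lemma 7, a further $O(\tau\log L)$ rounds make $\omega(A)<L$ for every piece. They use $O(kT\log L)$ queries if $T<L$, and $O(kT)$ queries if $T\ge L$.

### 4.5 Small cliques

A chordal graph with $\omega<L$ has only polynomially many cliques, so a query has only polynomially many outcomes. This permits dynamic programming.

**Lemma 10.** After Lemma 9, each piece $H$ can be oriented in $O(\tau\log L)$ rounds. This uses $O((w_T(H)+\mu(H))\log L)$ queries if $T<L$, and $O(w_T(H)+\mu(H))$ queries if $T\ge L$.

### 4.6 Description of the algorithm

**Algorithm 1.** On input $G,k,T$, run the following batch scheme through the conversion of Theorem 2.

1. Make all pieces tapered (Lemma 5).
2. Reduce $\mu$ and $\beta$ to at most $L^{10}$ in every piece (Lemma 7).
3. Reduce the clique number of every piece below $L$ (Lemma 9).
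4. Orient all remaining pieces in parallel (Lemma 10).

*Proof of Theorem 3.* Put $f(T)=T+\min\{T,L\}\log L$. If $T\ge\mathrm{OPT}$, the lemmas give $O(f(T))$ rounds and $O(kf(T))$ queries, where Lemma 3 sums the costs over pieces. By Theorem 2, Algorithm 1 then uses at most $cf(T)$ interventions for an absolute constant $c$. The assumption $T\ge\mathrm{OPT}$ is used only to bound the number of queries, not the running time.

For $b=1,2,4,\dots$, run Algorithm 1 afresh with the largest $T\ge1$ such that $cf(T)\le b$, if there is one. Abandon the run after $b$ interventions. A run succeeds once $b\ge cf(\mathrm{OPT})$, so the total is $O(f(\mathrm{OPT}))$. ∎

## 5 Conclusions

For every size bound, the worst-case optimal adaptive design can be matched in polynomial time up to a constant factor and $O(\log n\log\log n)$ additional interventions. The overall ratio never exceeds $O(\log\log n)$. We have not obtained a constant ratio when $\mathrm{OPT}=o(\log n\log\log n)$. The dynamic program has a large polynomial running time, and we make no claim about practical performance.

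## References

[1] K. Shanmugam, M. Kocaoglu, A. G. Dimakis, S. Vishwanath. Learning causal graphs with small interventions. NeurIPS 2015. arXiv:1511.00041.

[2] D. Choo, K. Shiragur, A. Bhattacharyya. Verification and search algorithms for causal DAGs. NeurIPS 2022. arXiv:2206.15374.

[3] D. Choo, K. Shiragur. Adaptivity complexity for causal graph discovery. UAI 2023. arXiv:2306.05781.

[4] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. JMLR 13, 2012.

[5] A. Hauser, P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. Int. J. Approx. Reasoning 55, 2014.

[6] V. Porwal, P. Srivastava, G. Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. AISTATS 2022. arXiv:2111.05070.

[7] C. Squires et al. Active structure learning of causal DAGs via directed clique trees. NeurIPS 2020.

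[8] K. Greenewald et al. Sample efficient active learning of causal trees. NeurIPS 2019.

[9] J. Blair, B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.

[10] G. Katona. On separating systems of a finite set. J. Combin. Theory 1, 1966.

[11] J. A. Bondy. Induced subsets. J. Combin. Theory B 12, 1972.

[12] P. Bose, J. Cardinal, J. Iacono, G. Koumoutsos, S. Langerman. Competitive online search trees on trees. SODA 2020.

[13] B. A. Berendsohn, L. Kozma. Splay trees on trees. SODA 2022.

[14] V. Chvátal. A greedy heuristic for the set-covering problem. Math. Oper. Res. 4, 1979.

## Appendix

### A.1 Proof of Lemma 1

Write $P=P(A)$. It consists of parents of every vertex of $A$, so it is a clique completely joined to $A$.

(a) After the replacement all parent sets are still cliques. A new directed cycle would contain a path from some $a\in A$ to some $p\in P$ using no edge inside $A$. Together with $p\to a$, this would be a cycle in the original orientation.

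Suppose the essential graph has $p\to b$ and $b-c$. Then $p$ and $c$ are adjacent, and $p\to c$ because it is a chain graph. So chain components are blocks. Reorienting an unsplit block changes no cut edge, and can give each of its edges either direction. Hence all its edges are undirected.

(b) Suppose an induced path has its ends in $A\cup P$ and a nonempty interior outside this set. Its ends are nonadjacent, so they lie in $A$. Both end edges point into the interior, so the path contains an immorality, a contradiction.

(c) Following the sink vertices of [6], call $v$ *closing in $A$* if $v$ and its parents in $A$ form a maximal clique of $A$. Closing vertices correspond bijectively to maximal cliques, so $\mu(A)$ counts the non-closing vertices. Since $P$ is completely joined to $A$, a vertex that is non-closing in $A$ is non-closing in $G$. ∎

### A.2 Proof of Lemma 2

(a) We may assume $K\not\subseteq W$. Let $Z$ be the component outside $W$ that contains $K\setminus W$. Then $N(Z)$ is a clique containing $K\cap W$. A branch that meets $W$ and has a neighbour in $K\setminus W$ contains a vertex of $N(Z)$. Only one branch can meet this clique, and the vertex in question is adjacent to all of $K\cap W$.

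(b) The connected set $A$ is not inside one branch, so it meets $\mathrm{att}(u)$ for every $u\in A$. Apply (a) to $W=A\cup P(A)$, and discard the at most $|U|/2$ elements in the exceptional branch. ∎

### A.3 Proof of Theorem 1

The *word* of a vertex records which interventions contained it. In each clique the adversary maintains an ordered partition into classes of equal words. When an intervention splits a class, the intervened part is placed first. This determines all cut edges. Each class is an unsplit block in every order refining the partition, so the final classes are singletons. Thus there are binary words of length $\mathrm{OPT}$, distinct within each clique, of total weight at most $k\,\mathrm{OPT}$. In particular $2^{\mathrm{OPT}}\ge\omega$.

For $t=1,2,\dots$, try to give each clique of size $c$ the $c$ lightest words of length $t$. Stop when this is possible with total weight at most $kt$, so that $t\le\mathrm{OPT}$. For each coordinate, divide the vertices having a one there into as few sets of size at most $k$ as possible. These at most $2t$ sets cut every edge. ∎

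### A.4 Proof of Theorem 2

Divide each batch into as few sets of size at most $k$ as possible, and intervene on these sets. An unsplit block either lies within one of the sets or contains no queried vertex. By Lemma 1, the pieces of the batch scheme are therefore exactly the actual pieces without queried vertices. Their parent sets are known, so the scheme can be followed to its end. This takes at most $R+Q/k$ interventions and leaves pieces with at most $Q$ vertices in total.

Let $\omega=\omega(G)$. We finish in three steps.

1. In each piece with $n'>\omega^2$ vertices, choose fewer than $n'/\omega^2$ cliques whose deletion leaves components of size at most $\omega^2$. The union $Y$ of all chosen cliques has size at most $Q/\omega$. Colour $G[Y]$ properly with $1,\dots,\omega$. For each bit, intervene on the vertices whose colour has that bit set, in sets of size at most $k$. This cuts every edge at $Y$ and costs $O((Q/(\omega k)+1)\log\omega)$.

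2. In every non-complete piece choose a clique balanced for the whole piece, and intervene on the union of these cliques, in sets of size at most $k$. Each resulting piece is complete or at most half as large. After $O(\log\omega)$ repetitions all pieces are complete. No vertex is used twice, so the cost is $O(Q/k+\log\omega)$.

3. Apply Theorem 1. By Section 2.3, this costs at most $2\,\mathrm{OPT}$.

Since $\log\omega\le\mathrm{OPT}$, the bound follows. ∎

### A.5 Proof of Lemma 3

Querying the members of each intervention separately turns an optimal algorithm into a $T$-round batch scheme with at most $kT$ queries. Porwal, Srivastava and Sinha [6] proved that, for every orientation, any set of single-vertex interventions that identifies it has size at least $\mu(G)/2$. This gives the first claim.

For the second, fix the edges outside the blocks. In each $A_i$, answer by an adversary strategy that forces $w_T(A_i)$ queries in the finite $T$-round game. The answers are jointly consistent by Lemma 1(a). ∎

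### A.6 Proof of Lemma 4

Write $P=P(A)$.

(a) If $S$ separates $C_1,C_2$ in $H[A]$, then by convexity $S\cup P$ separates $C_1\cup P$ and $C_2\cup P$ in $H$.

(b) Root the clique tree at a maximum clique. Any other node is separated from the root by the label above it, so it exceeds that label by exactly one vertex. Now (1) gives $\mu=\omega-1$. The second claim follows from $\omega(A)+|P|\le\omega(H)$.

(c) Every label between two nodes of size at least $\ell$ has size at least $\ell-1$, and nodes strictly contain their incident labels.

(d) Let $S=C\cup P$. If $|B|\le|S|+1$, use (b). Otherwise $B\setminus S$ lies in a component of $H-(A\cup P)$. Its neighbourhood is a clique containing $S$, so it equals $S$. Thus $S$ separates $B$ from every clique of $A\cup P$ not inside $S$. Tapering gives $\omega(A)\le|C|+1$, and hence $\mu(H)-\mu(A)\ge|B|-|C|-1$. ∎

### A.7 Proof of Lemma 5

Treat each component of $G$ separately, and root its clique tree. Mark a tree edge, and its label, if the lower node exceeds the label by at least two vertices. By (1), there are at most $\mu(G)$ marked sets.

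*Claim.* If a block $A$ with parent set $P$ is not tapered, then some marked set $S^*$ meets $A$ and satisfies $P\subseteq S^*\subseteq A\cup P$.

Take a smallest $S$ that witnesses the failure, with cliques $C_1,C_2$. Choose nodes $B_i\supseteq C_i\cup P$. By convexity $S\cup P$ separates $C_1$ and $C_2$ in $G$. Hence some edge between $B_1$ and $B_2$ has its label inside $S\cup P$. Say $B_2$ is below this edge.

Walk down from this edge to $B_2$. After an unmarked edge, the next label is no larger. Since $|B_2|\ge|S|+|P|+2$, we meet a marked edge, and the first one has a label $S^*$ with $|S^*|\le|S|+|P|$. This label contains $P$, and $S^*\cap A$ separates $C_1,C_2$ in $A$. By minimality $|S^*\cap A|\ge|S|\ge1$. The claim follows.

In the first round, query a set $X$ on which distinct marked sets have distinct intersections. Adding one distinguishing vertex at a time gives $|X|\le\mu(G)$, as in Bondy's theorem [11]. For a resulting piece $A$, at most one marked set satisfies $P(A)\subseteq S^*\subseteq A\cup P(A)$, since this forces $S^*\cap X=P(A)\cap X$.

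In the second round, query $S^*\cap A$ in each piece where $S^*$ exists. This costs at most $\sum_A\omega(A)\le2\mu(G)$. If a resulting piece $A'\subseteq A$ were not tapered, the marked set given by the claim for $A'$ would also satisfy the inclusions for $A$. It would then equal $S^*$, which misses $A'$, a contradiction. ∎

### A.8 Proof of Lemma 6

If $H$ is complete, take $\beta=1$ and the trivial plan. Otherwise fix a clique tree $\mathcal T$. For a subtree $Y$, let $V(Y)$ be the union of its nodes.

A vertex set $X$ *spares* a subtree $Y$ if $Y$ has an edge, all labels of $Y$ have the same intersection with $X$, and none is contained in $X$. Every subset of $X$ then spares $Y$ too. No node of $Y$ spares $Y$. A *pair* means a union of two nodes, possibly equal.

Call $Y$ *canonical* if it is $\mathcal T$ or a maximal subtree spared by a pair. For a given pair these subtrees are edge-disjoint, so there are at most $n^3+1$ canonical subtrees.

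Closing a nonempty set of nodes under tree medians at most doubles its size. If $R$ is closed, each component of $\mathcal T-R$ is adjacent to at most two nodes $K_1,K_2\in R$. Every label $S$ in that component satisfies
$$S\cap\textstyle\bigcup R=S\cap(K_1\cup K_2).\tag{2}$$

**Levels.** Fix $\beta\ge1$ and proceed through $t=1,\dots,T+1$. For each canonical $Y$ without a level, seek pairs such that every canonical $Y'\subseteq Y$ without a level below $t$ fails to be spared by at least one pair. This is a set cover problem. If the greedy algorithm uses at most $4\beta(1+\ln(n^3+1))$ pairs, give $Y$ level $t$ and store the pairs. By [14], this happens whenever $4\beta$ pairs suffice. Let $\beta(H)$ be the least $\beta$ for which $\mathcal T$ receives a level.

*Claim.* Suppose $X_0$ spares a canonical $Y$, and $H[V(Y)\setminus X_0]$ can be oriented in $t\le T$ rounds of at most $\beta$ queries each. Then $Y$ has level at most $t+1$.

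If $t=0$, the connected set $V(Y)\setminus X_0$ is a single vertex. All labels of $Y$ are then equal, and any node of $Y$ is a cover.

Let $t\ge1$. Cover the first batch by a nonempty closed set $R$ of at most $2\beta$ nodes of $Y$. Consider a canonical $Y'\subseteq Y$ spared by $\bigcup R$. The common intersection of $X_0$ with the labels of $Y$ lies in every node of $Y$. Therefore $X_1=X_0\cup\bigcup R$ also spares $Y'$.

The set $A'=V(Y')\setminus X_1$ is connected and avoids the first batch. Order $V(Y)\setminus X_0$ as follows:

1. the vertices of $X_1$ lying in all labels of $Y'$;
2. $A'$, in the order of any orientation;
3. the other vertices of $V(Y')$, each of which lies in just one node of $Y'$;
4. the remaining vertices, node by node outwards from $Y'$.

Earlier neighbours always form a clique, and $A'$ is a block of the resulting orientation. The first batch reveals nothing inside this block, so the remaining $t-1$ rounds orient $H[A']$. By induction $Y'$ has level at most $t$.

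Thus no subtree that must be covered is spared by $\bigcup R$. By (2), these subtrees are covered by the single nodes of $R$ together with the at most $|R|-1$ pairs of distinct nodes bordering a common component of $\mathcal T-R$. This proves the claim. Taking $Y=\mathcal T$ and $X_0=\emptyset$ gives $\beta(H)\le w_T(H)$.

**The plan.** For the current block $A$, write $W=\mathrm{core}_\ell(A)$ and $P=P(A)$. Whenever $W$ is a clique or empty, name $W$ and finish. Otherwise $W$ is connected and $W\cup P$ is convex, by Lemmas 1(b) and 4(c). As long as cores are nonempty, the sets $W\cup P$ decrease along nested blocks, because new parents extend every clique of the smaller block.

We maintain a canonical $Y$ that has a level, such that every clique of $W\cup P$ lies in a node of $Y$. Initially $Y=\mathcal T$. Let $R$ be the closure of the nodes in the stored pairs of $Y$ and in its defining pair, if any.

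First name $\bigcup R$. Let $W',P'$ belong to the next block, and suppose $W'$ is not a clique. For each maximal clique of $W'\cup P'$, choose a node of $Y$ containing it. Let $Y'$ be the subtree spanned by these nodes. All its nodes contain $P'$ and meet $W'$. Hence $Y'$ lies in one component of $\mathcal T-R$, bordered by $K_1,K_2$. By convexity, the neighbours of $K_i\setminus P'$ in $W'$ form a clique $Q_i$.

Next name $Q_1\cup Q_2$. Let $W'',P''$ belong to the following block, and suppose $W''$ is not a clique. Choose $Y''\subseteq Y'$ for $W''\cup P''$ in the same way. It has an edge. Each of its labels contains $P'$ and meets $W''$. Since $W''$ misses $Q_1\cup Q_2$, the label misses $(K_1\cup K_2)\setminus P'$. So $K_1\cup K_2$ spares $Y''$.

Extend $Y''$ to a maximal subtree spared by this pair. The extension is canonical and stays in the same component of $\mathcal T-R$. By (2), it is spared by the defining pair and by all stored pairs of $Y$. It therefore lies in $Y$ and has a smaller level. It becomes the new $Y$.

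Levels are at most $T+1$, so the plan has length at most $2T+3$. Every set it names is a union of $O(\beta(H)L)$ cliques. ∎

### A.9 Proof of Lemma 7

*Claim.* Let $K$ be a clique of a piece $H$, and let $e\ge1$ be an integer. Suppose $X\subseteq K$ meets every set $K\cap(B\setminus B')$ of size at least $e$, where $B,B'$ are maximal cliques of $H$. Then every block $A$ of $H$ avoiding $X$ has at most $e+1$ closing vertices in $K$.

Let $v_1\to\dots\to v_q$ be these vertices, and suppose $q\ge e+2$. Let $C_i$ be the maximal clique of $A$ closed by $v_i$. Extend $C_i\cup P(A)$ to a maximal clique $B_i$ of $H$. The set $K\cap(B_{q-1}\setminus B_1)$ contains $v_2,\dots,v_{q-1}$, so it contains some $x\in X$. This vertex is outside $A\cup P(A)$ and is adjacent to all of $C_{q-1}\cup\{v_q\}$. By convexity that set is a clique, contradicting the maximality of $C_{q-1}$. This proves the claim.

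There are at most $n^2$ sets to meet, so the greedy algorithm finds such an $X$ of size $O(1+|K|L/e)$.

Put $M(A)=\max\{\mu(A),\beta(A)\}\le n$. By Lemmas 1(c) and 3, the current pieces always satisfy $\sum_AM(A)\le3kT$. While $M=\max_AM(A)$ exceeds $L^{10}$, run the following phase with $M$ fixed.

Call a piece *active* if $M(A)>M^{0.9}$. At any time there are at most $3kT/M^{0.9}$ active pieces. Inactive pieces are left alone for the rest of the phase. Each initially active piece follows its plan with $\ell=1$, and its active subpieces continue that same plan. A subpiece moves on to the next set once it misses the current set $U$. Until then it repeats these two rounds.

1. Choose fewer than $M^{0.1}$ cliques whose deletion leaves at most $|U\cap A|/M^{0.1}$ elements of $U$ in each component. For each clique, query the set $X$ of the claim with $e=\lceil\sqrt M\rceil$.
2. In every resulting active piece, query all remaining vertices of these cliques.

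If $T<L$, the plan has $O(T)$ sets of size $O(M^3)$, and each takes $O(1)$ repetitions. If $T\ge L$, its single set takes $O(L)$ repetitions. So no active piece remains after $O(\tau)$ rounds. Each phase reduces $\log M$ by a factor of at least $10/9$, so there are $O(\log L)$ phases.

No vertex is queried twice. By A.1, at most $\mu(G)$ queries in total are therefore at vertices that are non-closing in their piece. Cliques have size at most $M+1$, so by the claim the other queries number $O(M^{0.6}L)$ per active piece per round. That is $O(kTL/M^{0.3})=O(kT/L^2)$ per round, and $O(kT)$ overall. ∎

### A.10 Proof of Lemma 8

By Lemma 4(c), we can choose a maximal clique $K$ that is balanced for $U$ and has $|K|\ge\ell$. If $|K|\le4s$, query $K$, which gives (i). Assume $|K|>4s$.

**First round.** Relative to a set $X\subseteq K$, call $Z\subseteq K$ *live* if at least $|U|/4$ elements $u\in U$ have $\mathrm{att}(u)\subseteq Z$ and $\mathrm{att}(u)\not\subseteq X$. Supersets of live sets are live. Enlarging $X$ creates no live set.

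Root the clique tree at $K$. The *traces* of a node $B$ are the sets $B_0\cap K$, for nodes $B_0$ on the path from $K$ to $B$. They form a chain. Let $Z_B$ be the smallest live trace, if there is one. Call $B$ *bad* if it has a live trace containing at most $s$ vertices of $X$.

Give $B$ the weight $a_B=\sum_j\mathbf 1[|B|\ge2^j]/N_j(H)$, summing over the $J$ values of $j$. Start with $X=\emptyset$ and consider
$$\sum_{B:\ Z_B\text{ exists}}a_B\,2^{-|X\cap Z_B|}\ \le\ J.$$
Pick $u\in U$ uniformly, and add to $X$ a vertex of $\mathrm{att}(u)\setminus X$ if there is one. No term increases, and each term is at least halved with probability at least $1/4$. So the best choice of $u$ multiplies the sum by at most $7/8$. After $O(s+\log J)$ greedy steps, the sum is at most $2^{-2s-1}$. Then for each $j$,
$$\text{at most }2^{-s-1}N_j(H)\text{ nodes of size at least }2^j\text{ are bad.}\tag{3}$$

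Query $X$. At most one resulting piece $A'$ violates (i). We are done unless it exists, violates (ii), and has $\omega(A')\ge\ell$. By Lemma 4(b), $P'=P(A')$ then has fewer than $s$ vertices.

**Second round.** Let $Z_0$ be the component of $H-(A'\cup P')$ containing $K\setminus(A'\cup P')$, taken to be empty if that set is empty. By convexity $(K\cup N(Z_0))\cap A'$ is a clique. Extend it to a maximal clique $C$ of $A'$. If $Z_0$ is nonempty, it is also a component of $H-(C\cup P')$.

We have $|C|>\ell/2$. Otherwise $|C\cup P'|\le3|K|/4\le|K|-2$. The set $C\cup P'$ would then separate $K$ from the union of $P'$ with a maximum clique of $A'$, contradicting tapering.

Fix $j$ with $|C|/2<2^j\le|C|$. It is one of the $J$ values. If $|C|\le8s$, query $C$. The resulting subpieces miss $K$ and so satisfy (i). Assume $|C|>8s$.

Each maximal clique $B'\ne C$ of $A'$ with $|B'|\ge2^j$ meets one branch $E$ of $C$ in $H[A']$. We take $N(E)$ in $H[A']$. Tapering gives $|N(E)|\ge2^j-1\ge|C|/4$. Given $X'\subseteq C$, call $B'$ *missed* if $|X'\cap N(E)|<s$.

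Consider the sum of $2^{-|X'\cap N(E)|}$ over missed cliques. Adding a uniform vertex of $C$ halves or removes each term with probability at least $1/8$. After $O(s)$ greedy steps,
$$\text{at most }2^{-s-1}N_j(H)\text{ cliques are missed.}\tag{4}$$
Query $X'$.

**Analysis.** Suppose a resulting piece $A\subseteq A'$, with parent set $P\supseteq P'$, violates (i) and (ii). Then $|P|<s$, and $K\cap(A\cup P)$ is live by Lemma 2(b). Put $W=A\cup(P\cap A')$, which is convex in $H[A']$.

Let $B''$ be a maximal clique of $A$ of size at least $2^j$. Extend $B''\cup(P\cap A')$ to a maximal clique $B'$ of $A'$, choosing $B'=C$ if possible. Extend $B'\cup P'$ to a node $B$ of $H$. Both maps $B''\mapsto B'$ and $B''\mapsto B$ are injective. We show that $B$ is bad or $B'$ is missed.

If $B'=C$, then $B\cap K$ contains $K\cap(A\cup P)$, so it is live. Lemma 4(d) gives $|X\cap B|\le|B\setminus C|\le s$. Hence $B$ is bad.

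Otherwise $B'\cap W$ meets a branch $E$ of $C$ in $H[A']$, and Lemma 2(a) leaves two cases.

- If $N(E)\subseteq W$, then $X'\cap N(E)\subseteq P$. Hence $B'$ is missed.
- If $N(E)\supseteq C\cap W$, let $\hat E$ be the component of $H-(C\cup P')$ containing $E$. It differs from $Z_0$, so it misses $K$. Its neighbourhood in $H$ satisfies
$$K\cap(A\cup P)\subseteq N(\hat E)\subseteq C\cup P'.$$
The first node meeting $\hat E$ on the path from $K$ to $B$ intersects $K$ in exactly $N(\hat E)\cap K$. This trace is live and has at most $|P'|<s$ vertices of $X$. Hence $B$ is bad.

Adding (3) and (4) gives (iii). ∎

### A.11 Two charging facts

Suppose a step replaces a piece $A$ by its *successors* $A_1,A_2,\dots$. Then $\mu(A_i)\ge1$ and $\sum_i\mu(A_i)\le\mu(A)$. The *main* successor is one with largest $\mu$. Put $\delta(A)=\mu(A)-\max_i\mu(A_i)$, where an empty maximum is zero.

**(C1)** If $\delta(A)>0$, the step lowers $\Phi=\sum_{\text{pieces}}\mu\log(2\mu)$ by at least $\delta(A)\max\{1,\log(\mu(A)/\delta(A))\}$.

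Indeed, with $\mu=\mu(A)$ and $\mu_i=\mu(A_i)$, the decrease is $\sum_i\mu_i\log(\mu/\mu_i)+(\mu-\sum_i\mu_i)\log(2\mu)$. Every successor other than the main one has $\mu_i\le\min\{\delta(A),\mu/2\}$.

**(C2)** Starting from a piece $H$, at most $2\mu(H)-2$ later pieces have smaller $\mu$ than their predecessor. Every other later piece is the only successor of its predecessor.

This follows by induction. When $\mu$ decreases, $\sum_i(2\mu_i-1)\le2\mu-2$, whether there is one successor or several.

### A.12 Proof of Lemma 9

Each piece follows its plan with $\ell=L$, and its subpieces continue that plan. On a piece $A$ with $\omega(A)\ge L$, a *step* applies Lemma 8 with
$$U=U_i\cap\mathrm{core}_L(A),\qquad s=\lceil\mu(A)/\tau\rceil\le3\mu(A)/\tau.$$
The plan advances whenever this $U$ is empty. Since $J\le3+\log(\omega(A)/L)$, we have $\log J=O(s)$, and a step costs $O(s)$ queries.

We count the outcomes along any nested sequence of pieces.

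- Outcome (i) occurs $O(T\log L)$ times if $T<L$, since the plan has width $L^{O(1)}$. It occurs $O(L)$ times if $T\ge L$.
- Outcome (ii) multiplies $\mu\le L^{10}$ by at most $1-1/\tau$. It occurs $O(\tau\log L)$ times.
- Outcome (iii) for a given $j$ has $s\ge(2^j-1)/\tau$, so it occurs at most $1+\tau L/(2^j-1)$ times. The sum over $L/4<2^j\le L^{10}+1$ is $O(\tau+\log L)$.

Hence there are $O(\tau\log L)$ rounds. If $T<L$, each costs $O(\mu(G)/T)=O(k)$, as required.

Let $T\ge L$, and first consider steps with $\delta(A)\ge s$. The function $x\log(4\mu/x)$ increases on $(0,\mu]$. So by (C1), such a step lowers $\Phi$ by at least
$$\frac{\delta(A)}3\log\frac{4\mu(A)}{\delta(A)}\ \ge\ \frac s3\log\frac{4\mu(A)}s\ \ge\ \frac s3\log L.$$
Initially $\Phi=O(\mu(G)\log L)$, so these steps cost $O(\mu(G))$ in total.

In any other step, the main successor $A_1$ violates (ii) and has $\mu(A_1)\ge\mu(A)/2$. Charge the cost $O(\mu(A_1)/L)$ to it. It satisfies (i) or (iii), or has $\omega(A_1)<L$. Thus any nested sequence contains $O(L)$ charged pieces, and the charged pieces fall into $O(L)$ families of disjoint blocks. By Lemma 1(c), their total charge is $O(\mu(G))=O(kT)$. ∎

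### A.13 Proof of Lemma 10

Call a set $A\subseteq V(H)$ *$q$-definable* if, for some orientation of $H$, it is a maximal block avoiding a set $B$ with $|B|\le q$. We call $B$ a *boundary* of $A$.

The outcome of querying a vertex in a piece is determined by its parents there. They can be any clique of its neighbours, and $H$ has at most $n2^L=O(n^2)$ cliques. So for fixed $q$, the $q$-definable sets with at least two vertices can be listed in polynomial time.

*Claim.* If a clique $Y$ misses a block $A'$, there is $Y_0\subseteq Y$ with $|Y_0|\le2$ such that every block containing $A'$ and avoiding $Y_0$ avoids $Y$.

In the order of $Y$, the vertices with a directed path into $A'$ form a prefix. Let $Y_0$ consist of the last vertex $y$ of this prefix and the first vertex $y'$ after it, where these exist. Let $\hat A\supseteq A'$ be a block avoiding $Y_0$.

If $\hat A$ contained a vertex after $y'$, then $y'$ would be a parent of all of $A'$, which is false. If it contained a vertex before $y$, a directed path through $y$ would leave $\hat A$ and return through $P(\hat A)$, giving a cycle. This proves the claim.

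Consequently, queries inside one clique of a $q$-definable piece $A$ produce only $(q+2)$-definable pieces. Here and below we use a witnessing orientation outside $A$ and the true orientation inside $A$. By Lemma 1(a), this is again a witness, with the same blocks inside $A$ as the true orientation.

**The dynamic program.** A *restricted strategy* makes one *move* at a time. A move queries a clique inside one piece, and all resulting pieces must be $26$-definable. The *depth* of the strategy is the largest number of moves made on pieces containing any one vertex. Define
$$F(A,d)=\min_{\text{cliques }Y\subseteq A}\Big(|Y|+\max_{\text{outcomes}}\ \sum_{\text{resulting pieces }A'}F(A',d-1)\Big),$$
with $F(A,d)=\infty$ if $d=0$ or $A$ is not $26$-definable.

An adversary that always chooses a maximizing outcome forces every restricted strategy of depth $d$ to make at least $F(H,d)$ queries. Conversely, playing the minimizing moves in all pieces at once takes at most $d$ rounds and $F(H,d)$ queries.

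To evaluate the maximum, reveal $Y$ one vertex at a time and recurse independently on the pieces. By the claim, the intermediate pieces are $2$-definable in $H[A]$, so this inner recursion has polynomially many states. Thus $F$ is computable in polynomial time. It remains to show that a restricted strategy of depth $O(\tau\log L)$ and the stated cost exists. That strategy need not be efficient.

**Splitting.** For a piece $A$ and a nonempty $U\subseteq V(H)$, the procedure $\mathrm{Split}(A,U)$ fixes a clique $K$ of $H$ balanced for $U$. On a current piece $A_c$, initially $A$, it does the following.

1. Put $s=|U|+\lceil\mu(A_c)/T\rceil$.
2. For each $u\in U$ in turn, select $\lceil4s/|U|\rceil$ new vertices of $\mathrm{att}(u)\cap A_c$, or all that remain.
3. Query the selected vertices in one move. There are at most $5s$.
4. *Repeat* on each resulting piece that has at least $s$ parents in $A_c$. The other resulting pieces are *final*.

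Let $A'$ be final, and let $\hat A\supseteq A'$ be a block with $\hat A\cap K\subseteq A'$. Then
$$|U\cap\hat A|\le3|U|/4.\tag{5}$$
Otherwise Lemma 2(b) gives more than $|U|/4$ elements $u$ for which $\mathrm{att}(u)$ lies in $\hat A\cup P(\hat A)$ and meets $A'$. In the move that produced $A'$, each of them selected its full share, and all these selected vertices lie in $P(\hat A)$. So $A'$ has more than $s$ parents in $A_c$, a contradiction.

In particular, we can *restore* a $24$-definable piece $A$ with boundary $B\neq\emptyset$ by running $\mathrm{Split}(A,B)$. All intermediate pieces are $26$-definable. For a final piece $A'$, apply the claim to $Y=K\setminus A'$, and let $\hat A$ be the maximal block containing $A'$ that avoids $Y_0$. Then $Y_0\cup(B\cap\hat A)$ is a boundary of $A'$. By (5), it has at most $2+18=20$ vertices. So final pieces are $20$-definable. If $B=\emptyset$, nothing needs to be done.

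**Case $T<L$.** The piece $H$ lies in a piece left by Lemma 7, whose plan has width $L^{O(1)}$. Follow that plan with $\ell=1$, querying the named sets outright in every subpiece of $H$. There are at most $\mu(H)<L$ subpieces at a time, so this takes $O(T)$ rounds and $L^{O(1)}$ queries. Taking the cheaper of this scheme and an optimal one gives a batch scheme $\sigma$ with $O(T)$ rounds and at most $w\le\min\{w_T(H),L^{O(1)}\}$ queries.

Simulate each batch $X$ of $\sigma$ as follows. While a piece $A$ meets $X$, run $\mathrm{Split}(A,X\cap A)$ and restore its final pieces. Once no piece meets $X$, all edges at $X$ are oriented, so the next batch is known. This is a restricted strategy, and no piece remains when $\sigma$ ends.

By (5), each vertex takes part in $O(\log L)$ calls per batch. A repeat occurs only after $\mu$ has been multiplied by at most $1-1/T$, so each vertex sees $O(T\log L)$ repeats in total. Hence the depth is $O(T\log L)$.

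Consider the cost of the first moves of the calls. The sizes $|X\cap A|$ sum to $O(w\log L)$. By (C2), there are $O(w\log L+\mu(H))$ restorations, each with $|U|\le24$. By the depth bound, the terms $\mu(A_c)/T$ sum to $O(\mu(H)\log L)$.

Now consider the repeats that directly follow a move on $A_c$. If the main successor repeats, its move costs at most $5s\le5\delta(A_c)$, by Lemma 4(b). A move on any other successor $A_i$ costs at most $\omega(A_i)\le2\mu(A_i)$, and these sum to at most $2\delta(A_c)$. By (C1), all repeats together cost $O(\mu(H)\log L)$. The total is $O((w+\mu(H))\log L)$.

**Case $T\ge L$.** Take a scheme $\sigma$ with at most $w_T(H)$ queries. Make its queries one at a time, skipping vertices that lie in no piece. After each query, restore the resulting pieces.

Each piece carries a counter, which increases when a query of $\sigma$ falls in it. After any move, the main successor inherits the counter and the other successors start from zero. When a restored piece $A$ has counter $s_0=\lceil\log L\rceil$, reset the counter and *shrink* $A$:

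- If $\omega(A)\ge8$, apply Lemma 8 with $\ell=8$, $U=\mathrm{core}_8(A)$ and $s=s_0$.
- Otherwise, query a clique balanced for all of $A$.

A shrink makes at most two moves, so its pieces are $24$-definable. Restore them.

Along a nested sequence of pieces, outcomes (i) and (ii) occur $O(L)$ times. Outcome (iii) occurs at most $(1+L/s_0)\log L=O(L)$ times. There are $O(L)$ further shrinks once $\omega<8$. The counter is lost at most $\log L$ times, because $\mu$ at least halves each time. Thus the sequence sees $O(L\log L)$ queries of $\sigma$, and $O(L\log L)$ first moves of restorations. It sees at most $L$ repeats, since each follows a decrease of $\mu$. The depth is $O(L\log L)$.

Each shrink costs $O(s_0)$, which we charge to the $s_0$ queries on its counter. No query is charged twice. Each move of a restoration has $s\le25$ and so costs $O(1)$. By (C2), there are $O(w_T(H)+\mu(H))$ such moves. The total cost is $O(w_T(H)+\mu(H))$. ∎
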